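# When Offline Data Make Fixed-Budget Best-Arm Identification Instance Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** With three or more arms and a fixed sampling budget, no purely online algorithm identifies the best arm at the optimal error exponent on every instance. We show that offline data can remove this obstruction, and we determine exactly when. For $K\ge3$ unit-variance Gaussian arms with an arbitrary vector $n$ of offline sample counts, one algorithm is optimal on all instances if and only if the online budget is at most an explicit threshold $T_c(n)$. For equal counts, the threshold is the offline count of a single arm. In general it is within constant factors of the squared smallest count divided by the second largest count. The optimal algorithm samples two arms at a time, and its error bound also holds for adaptively collected offline data.

## 1 Introduction

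An experimenter who owns a large log of past observations can often afford only a limited number of new ones. Agrawal, Juneja, Shanmugam and Suggala [1] studied best-arm identification (BAI) in this offline-online (o-o) setting at fixed confidence. They derived an instance-dependent lower bound and an asymptotically matching algorithm, extending the online theory of [2]. The number of online samples in that formulation is random and unbounded. When new samples are the scarce resource, it is natural to cap their number and minimize the probability of error.

Under such a cap, the online theory has no counterpart of [2]. Qin [3] asked whether one fixed-budget algorithm can achieve the best error exponent on every instance. Degenne [4] showed that it cannot for many Gaussian arms, and Goldberger [5] extended this to every $K\ge3$. We ask whether the answer changes in the setting of [1].

**Contributions:** We answer this question for Gaussian arms with a common variance, for every $K\ge 3$, every vector of positive offline counts and every online budget $T$.

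1. We identify the best exponent that a consistent algorithm can achieve on a given instance (Theorem 2.1).
2. We show that achieving it on all instances requires an inequality for each triple of arms (Theorem 2.2). These inequalities hold exactly when $T\le T_c(n)$ (Theorem 2.3).
3. We give an algorithm that achieves it on all instances whenever $T\le T_c(n)$, including at the threshold (Theorems 3.1 and 3.2).

The main difficulty is that unequal offline counts destroy the symmetry between arms. Each pair has its own optimal allocation and its own target exponent. Moreover, the algorithm may spend part of its budget on one pair and then find that another pair matters. We show that one such change costs nothing in the exponent if the observations are suitably reweighted. An erasure step reduces any sequence of changes to this case.

**Related work:**

*Purely-online learning.* Fixed-budget BAI was studied in [6], with lower bounds in [7]. An instance-optimal algorithm exists for two Gaussian arms [8]. Glynn and Juneja [9] computed the exponent of the best static allocation. Komiyama, Tsuchiya and Honda [10] studied minimax exponents through the divergence accumulated over batches, a viewpoint we also use. Our lower bound uses the change of measure of [4, 8], with means on separated scales as in [5]. Our screening step compares one arm with several others at once, as in [11, 12]. Sampling from a leading pair is the idea behind top-two methods [13].

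The closest work is [14], which finds the exact online guarantee relative to the two-arm exponent for every $K$. Its three-arm contest starts by giving each arm a quarter of the budget. If those samples are read as offline data, this corresponds to the boundary case of our theorem with three equal counts, and we claim no novelty for that case. Our contribution is the characterization for arbitrary counts.

*Purely-offline learning.* Xiao et al. [15] study notions of instance optimality when no new samples can be drawn. The allocation problem considered here does not arise there.

*Offline+online learning.* Historical data have been used for regret minimization [16, 17] and for fixed-confidence BAI, both without bias [1] and with it [18]. We know of no earlier characterization of fixed-budget instance optimality with offline data.

## 2 Problem setting and lower bound

**Distributional assumption:** There are $K\ge3$ arms. Arm $a$ yields independent $\mathcal N(\mu_a,1)$ rewards. An instance is a vector $\mu\in\mathbb R^K$ with a unique best arm $i^*(\mu)$.

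**MAB setup and objective:** Fix $n\in(0,\infty)^K$ and $T>0$. At scale $M$, the learner receives $\lceil Mn_a\rceil$ offline samples from each arm $a$. It then makes at most $MT$ adaptive pulls and recommends an arm. Adaptively collected logs are treated in Section 3.1.

An algorithm is *consistent* if its error probability tends to zero on every instance as $M\to\infty$. Its exponent is
$$E(\mu)=\liminf_{M\to\infty}-\frac1M\log \mathbb P_\mu(\text{error}).$$
Let $\Gamma(\mu)$ be the supremum of $E(\mu)$ over consistent algorithms. A consistent algorithm is *instance optimal* if $E(\mu)=\Gamma(\mu)$ for every $\mu$. In the terminology of [4], the existence of such an algorithm means that the problem admits a complexity.

We write $\|v\|_N^2=\sum_aN_av_a^2$. An *allocation* is a vector $m\in\mathbb R_+^K$ with $\sum_am_a\le T$.

### 2.1 Lower bound

For a pair of arms, define
$$\sigma_{ij}^2=\min_m\left\{\frac1{n_i+m_i}+\frac1{n_j+m_j}\right\},$$
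where the minimum is over allocations. The unique minimizer $m^{ij}$ is the *pair design*. It is supported on $\{i,j\}$, and $m^{ij}_i$ equals $(T+n_j-n_i)/2$ clipped to $[0,T]$. Put $N^{ij}=n+m^{ij}$. For $i=i^*(\mu)$, define the normalized gap
$$g(\mu)=\min_{j\ne i}\frac{\mu_i-\mu_j}{\sigma_{ij}}.$$

**Theorem 2.1.** *For every instance, $\Gamma(\mu)=g(\mu)^2/2$.*

The algorithm that attains this value in the proof favours the arm $i^*(\mu)$. The question is whether the value can be attained without knowing that arm. For distinct $k,i,j$, let
$$F_k^{ij}=\min_{u\in\mathbb R}\left\{n_ku^2+N_i^{ij}(\sigma_{ki}-u)_+^2+N_j^{ij}(\sigma_{kj}-u)_+^2\right\}.$$

**Theorem 2.2.** *If an instance-optimal algorithm exists, then*
$$F_k^{ij}\ge1\qquad\text{for all distinct }i,j,k.\tag{C}$$

### 2.2 Properties of the lower bound

*Intuitive picture:* Suppose that arms $i$ and $j$ appear almost tied, with arm $k$ slightly behind. An optimal algorithm must then spend its whole budget on the design $m^{ij}$. It must also rule out arm $k$, without any new samples of that arm. Condition (C) says that it has enough evidence to do so.

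Let $n_{\min}$, $n'$ and $n_{\max}$ be the smallest, second largest and largest offline counts, counted with multiplicity.

**Theorem 2.3.** *Let $k$ be a least-sampled arm. There is a unique budget $T_c(n)>0$ at which $\min_{i,j}F_k^{ij}=1$, where the minimum is over pairs of other arms. Condition (C) holds if and only if $T\le T_c(n)$. Moreover,*
$$\frac{n_{\min}^2}{8n'}\le T_c(n)\le\min\left\{n_{\min},\frac{2n_{\min}^2}{n'}\right\},$$
*and $T_c(n)=n_{\min}$ when all counts are equal.*

The three theorems are proved in Appendix B.

## 3 The algorithm

A *block* of arm $a$ is a pair $(W,z)$ of a weight and a mean. Its *cost* at $\mu$ is $W(z-\mu_a)^2$. To *merge* blocks of the same arm, add their weights and take the weighted average of their means. Merging never increases the total cost.

**Sampling rule:** The three arms with the largest offline means $\bar x_a$ are the *finalists*. Each keeps a block, called its *record*. In each of $L$ rounds, the finalist with the lowest recorded mean rests, and the other two are sampled according to their pair design. The resting arm is the *label* of the round. A *run* is a maximal sequence of consecutive rounds with the same label.

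**Erasure rule:** A played round is *live* until it is erased. When a third label is about to appear among the live rounds, all three means have recently been near a common level. The algorithm then removes a block near that level from each record. Such blocks count as evidence against all three finalists, and what remains involves only two pair designs.

**Recommendation rule:** Let $P_r$ be the pair sampled in round $r$, and let $y^r$ be the means of that round's samples. Define
$$Q(\mu)=\|\bar x-\mu\|_n^2+\frac1L\sum_{r=1}^L\|y^r-\mu\|_{m^{P_r}}^2,\qquad Z_a=\inf_{\mu:\,i^*(\mu)=a}\frac{Q(\mu)}{g(\mu)^2}.$$
The algorithm recommends a finalist with the smallest $Z_a$.

> **Algorithm 1: Top-two with erasure**
>
> **Input:** $n,T,M$, the offline means $\bar x$, and $L$ such that $M':=M-2L/T>0$.
>
> **Initialization:** Give each finalist the record $(W_a,z_a)=(n_a,\bar x_a)$.
>
> **For** $r=1,\dots,L$:
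>
> 1. Let $k_r$ be a finalist with the smallest $z_a$, and let $P_r$ consist of the other two.
> 2. If the live rounds have two distinct labels and $k_r$ is neither of them:
>    - Let $R$ be the set of live rounds that precede the run just ended. Put $B=\frac1L\sum_{q\in R}N^{P_q}$.
>    - Let $j$ be the finalist other than $k_r$ and $k_{r-1}$. Let $b_j$ be the smaller of $z_j$ and its value at the start of that run. For the other finalists put $b_a=z_a$.
>    - Replace each record by $\left(W_a-B_a,\ \frac{W_az_a-B_ab_a}{W_a-B_a}\right)$, and erase the rounds in $R$.
> 3. For each $a$ with $m_a^{P_r}>0$, draw $\lceil M'm_a^{P_r}/L\rceil$ samples and merge $(m_a^{P_r}/L,\,y^r_a)$ into its record.
>
> **Output:** a finalist minimizing $Z_a$.

The *start* of a round always means the moment after Step 2. The total number of pulls is at most $M'T+2L=MT$.

### 3.1 Theoretical guarantees

**Theorem 3.1.** *Suppose $T\le T_c(n)$, and put*
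$$\gamma_L=\frac{1-L^{-1/4}}{\left(1+4\sqrt{n_{\max}/n_{\min}}\;L^{-1/4}\right)^2}.$$
*On every instance, Algorithm 1 satisfies*
$$\mathbb P_\mu(\text{error})\le\mathbb P\left(\chi^2_{K+2L}\ge\gamma_LM'g(\mu)^2\right).\tag{1}$$
*With $L=\lceil\sqrt M\rceil$, it is consistent and has exponent $g(\mu)^2/2$.*

The proof is in Appendices C and D. Together with Section 2, it gives our main result.

**Theorem 3.2.** *For every $K\ge3$, $n\in(0,\infty)^K$ and $T>0$, an instance-optimal fixed-budget algorithm exists if and only if $T\le T_c(n)$.*

**Adaptively collected logs.** As in [1], suppose an unknown adaptive policy collected the offline data, and run Algorithm 1 with the realized counts. For each integer count vector $Mn$ with $T\le T_c(n)$, the right side of (1) bounds
$$\mathbb P_\mu(\text{error, and the offline counts equal }Mn).$$
To see this, draw each arm's rewards in advance. On the event that the counts equal $Mn$, the algorithm behaves exactly as it would after a static log with those counts. A log of length $O(M)$ has only polynomially many possible count vectors, so a union bound over them does not affect exponents.

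**Gain over the static oracle.** With $i=i^*(\mu)$ and $\Delta_j=\mu_i-\mu_j$,
$$\Gamma(\mu)=\min_{j\ne i}\max_m\frac{\Delta_j^2/2}{\frac1{n_i+m_i}+\frac1{n_j+m_j}}\ \ge\ \max_m\min_{j\ne i}\frac{\Delta_j^2/2}{\frac1{n_i+m_i}+\frac1{n_j+m_j}}.$$
The right side is the exponent of the best static allocation chosen with knowledge of $\mu$. For Gaussian arms it is also the quantity that governs the fixed-confidence lower bound of [1]. Thus, for $T\le T_c(n)$, that rate is achievable under a hard cap on online samples. The inequality can be strict, for example when the counts are equal and two arms tie for second place.

### 3.2 Computational complexity

Selecting the finalists takes $O(K)$ operations. The pair designs have closed forms, so each round takes $O(1)$ operations beyond averaging its samples. Substituting $\mu=\nu/\lambda$ gives
$$Z_a=\min\left\{\|\lambda\bar x-\nu\|_n^2+\frac1L\sum_r\|\lambda y^r-\nu\|^2_{m^{P_r}}\ :\ \lambda\ge0,\ \ \nu_a-\nu_b\ge\sigma_{ab}\ \ \forall b\ne a\right\}.$$
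The recommendation therefore requires three convex quadratic programs, solved once.

## 4 Examples and discussions

Suppose every arm has offline count $n_0$, and let $\Delta$ be the smallest gap. Then $\Gamma(\mu)=(2n_0+T)\Delta^2/8$ and $T_c=n_0$, whatever $K$ is. At the threshold, enlarging the data set by a fraction $1/K$ raises the exponent from $n_0\Delta^2/4$ to $3n_0\Delta^2/8$. No consistent algorithm does better on any instance.

The threshold depends on the balance of the log as well as its size. It equals $1$ for $n=(1,1,1)$ and is at most $2/R$ for $n=(1,R,R)$. More offline data never lower the exponent achievable on a given instance, but they can make these exponents incompatible with one another.

Our results concern error exponents for Gaussian arms with a common variance. We leave open the corresponding threshold for other reward families, and the best compromise between instances when $T>T_c(n)$ and the counts are unequal.

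## A Properties of pair designs and tests

Define $w^{ij}_a=1/(\sigma_{ij}N_a^{ij})$ for $a\in\{i,j\}$, and $w_a^{ij}=0$ otherwise. The arm of the pair with the smaller offline count attains $\max_aw_a^{ij}$, as does every arm in the support of $m^{ij}$. Hence, for every allocation $m$,
$$w_i^{ij}+w_j^{ij}=\sigma_{ij},\qquad \|w^{ij}\|_{m^{ij}}^2=T\max_a(w_a^{ij})^2,\qquad \|w^{ij}\|^2_{n+m}\le\|w^{ij}\|^2_{N^{ij}}=1.\tag{2}$$
Also, $\sigma_{ij}$ decreases in each of the two counts, and $N^{ij}_i$ is nondecreasing in $n_j$.

A *test against arm $k$* on a collection of blocks assigns a coefficient $v\ge0$ to each block. Writing $x_a$ for the sum of $Wv$ over the blocks of arm $a$, we require the balance condition $x_k=\sum_{a\ne k}x_a$. The *value* and *statistic* of the test are
$$V=2\sum_{a\ne k}x_a\sigma_{ka}-\sum_{\text{blocks}}Wv^2,\qquad \ell=\sum_{\text{blocks of }k}Wvz-\sum_{\text{other blocks}}Wvz.$$
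A test *at $N$* is a test on one block per arm, with weights $N$. Its statistic is $\sum_{a\ne k}x_a(z_k-z_a)$.

**Lemma A.1.** *If a test against $k$ has $V\ge1$ and $\ell\le0$, then the blocks have total cost at least $g(\mu)^2$ at every $\mu$ with best arm $k$.*

*Proof.* Write $g=g(\mu)$. Apply $(z-\mu_a)^2\ge2\theta(\mu_a-z)-\theta^2$, with $\theta=gv$ on the blocks of $k$ and $\theta=-gv$ elsewhere. The cost is at least
$$2g\sum_{a\ne k}x_a(\mu_k-\mu_a)-2g\ell-g^2\sum Wv^2\ \ge\ g^2V-2g\ell.\qquad\square$$

By (2), $w^{ij}$ is a test of value $1$ at $N^{ij}$, against either $i$ or $j$.

More generally, let $J$ be a nonempty set of arms not containing $k$, and let $u$ minimize
$$N_ku^2+\sum_{a\in J}N_a(\sigma_{ka}-u)_+^2.$$
Then $0<u<\max_{a\in J}\sigma_{ka}$. Set $v_k=u$, set $v_a=(\sigma_{ka}-u)_+$ on $J$, and set $v_a=0$ elsewhere. The first-order condition for $u$ is the balance condition. Also $\sum_{a\in J}x_a\sigma_{ka}=\|v\|_N^2$, so the value of this test equals the minimum. We call it the *canonical test*. For $N=N^{ij}$ and $J=\{i,j\}$, its value is $F_k^{ij}$.

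We will need an explicit form of this last test. Suppose $n_i\le n_j$, so that $\sigma_{ki}\ge\sigma_{kj}$. With $N=N^{ij}$, put
$$A=n_k+N_i,\qquad u_0=\frac{N_i\sigma_{ki}}A,\qquad \frac1H=\frac1A+\frac1{N_j},$$
$$\psi(u)=n_ku^2+N_i(\sigma_{ki}-u)^2=\psi(u_0)+A(u-u_0)^2.$$
The canonical $u$ minimizes $\psi(u)+N_j(\sigma_{kj}-u)_+^2$ and is at least $u_0$. Therefore
$$F_k^{ij}=\psi(u_0)+H(\sigma_{kj}-u_0)_+^2,\qquad x_j=H(\sigma_{kj}-u_0)_+,\qquad x_i\le\frac{\psi(u_0)}{\sigma_{ki}}.\tag{3}$$

## B Supporting results and proofs for Section 2

**Lemma B.1.** *For every consistent algorithm and instance $\lambda$, there is an allocation $m$ such that $2E(\mu)\le\|\lambda-\mu\|^2_{n+m}$ whenever $i^*(\mu)\ne i^*(\lambda)$.*

*Proof.* Take a subsequence along which the expected online counts under $\lambda$, divided by $M$, converge to some $m$. Along it, the divergence between the laws of the data under $\lambda$ and $\mu$ is $\frac M2\|\lambda-\mu\|^2_{n+m}+o(M)$.

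Let $\mathcal E$ be the event that $i^*(\lambda)$ is recommended. By the data processing inequality, the divergence is at least $\mathbb P_\lambda(\mathcal E)\log(1/\mathbb P_\mu(\mathcal E))-\log2$. Finally, $\mathbb P_\lambda(\mathcal E)\to1$, and $\mathcal E$ is an error under $\mu$. $\square$

### B.1 Proof of Theorem 2.1

Let $i=i^*(\mu)$, and let $j$ attain $g=g(\mu)$. Lowering $\mu_i$ by $gw_i^{ij}$ and raising $\mu_j$ by $gw_j^{ij}$ ties the two arms. Arbitrarily near the resulting vector are instances whose best arm is not $i$. Lemma B.1 and (2) give $2E(\mu)\le g^2$.

For the converse, fix $i$ and let $j$ be the arm with the largest offline mean. If $j=i$, recommend $i$. Otherwise use the design $m^{ij}$ and recommend whichever of $i,j$ has the larger overall sample mean. This algorithm is consistent. When $i$ is best, a union bound over $j$ and the Gaussian tail bound give $E(\mu)\ge g^2/2$. $\square$

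### B.2 Proof of Theorem 2.2

Fix distinct $i,j,k$ and a constant $D>\max_{a\ne b}\sigma_{ab}$. Define $\lambda^\varepsilon$ by
$$\lambda_i^\varepsilon=\varepsilon^3,\qquad\lambda_j^\varepsilon=0,\qquad\lambda_k^\varepsilon=-\varepsilon,$$
with all other means equal to $-D$. Let $m^\varepsilon$ be the allocation that Lemma B.1 gives for an instance-optimal algorithm. Let $m$ be a limit point of $m^\varepsilon$ as $\varepsilon\downarrow0$.

For $\theta\in[0,\sigma_{ij}]$, change coordinates $i$ and $j$ of $\lambda^\varepsilon$ to $-\varepsilon^2\theta$ and $\varepsilon^2(\sigma_{ij}-\theta)$. For small $\varepsilon$, this instance has best arm $j$ and $g=\varepsilon^2$. Apply Lemma B.1, divide by $\varepsilon^4$ and pass to the limit:
$$(n_i+m_i)\theta^2+(n_j+m_j)(\sigma_{ij}-\theta)^2\ge1.$$
Minimizing over $\theta$ gives $\frac1{n_i+m_i}+\frac1{n_j+m_j}\le\sigma_{ij}^2$. Hence $m=m^{ij}$.

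Now let $u>0$ attain $F_k^{ij}$. Take $\mu_k=u$ and $\mu_a=-(\sigma_{ka}-u)_+$ for $a\in\{i,j\}$, with all other means equal to $-D$. This instance has best arm $k$ and $g(\mu)\ge1$. Along the same subsequence, Lemma B.1 gives
$$1\le\lim\|\lambda^\varepsilon-\mu\|^2_{n+m^\varepsilon}=F_k^{ij}.\qquad\square$$

### B.3 Proof of Theorem 2.3

Regard $F=F_k^{ij}$ as a function $F(n_k;n_i,n_j)$ of three counts and of $T$, with $n_i\le n_j$. It is unchanged when all four variables are scaled together. It is continuous and piecewise continuously differentiable in each of them, and we compute derivatives by the envelope theorem. We use
$$\partial_{n_a}\sigma_{ab}^2=-(N_a^{ab})^{-2},\qquad\partial_T\sigma_{ab}^2=-\min(N_a^{ab},N_b^{ab})^{-2}.$$
Below, $u,v,x$ refer to the canonical test. Note that $v_i\ge v_j$ and $v_i>0$.

*Step 1: If $n_k\le n_i\le n_j$, then $F$ is strictly decreasing in $T$ and nonincreasing in $n_i$.*

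For $a\in\{i,j\}$ we have $n_k<N_k^{ka}\le N_a^{ka}\le N_a^{ij}$. Balance gives $n_ku\ge N_a^{ij}v_a$, and so
$$v_a\le\frac{\sigma_{ka}n_k}{n_k+N_a^{ij}}<\frac{\sigma_{ka}N_k^{ka}}{N_k^{ka}+N_a^{ka}}=w_a^{ka}.$$
The derivatives of $N_i^{ij}$ and $N_j^{ij}$, in either $T$ or $n_i$, are nonnegative and sum to one. Thus
$$\partial_TF\le\sum_{a\in\{i,j\}}\left(v_a^2-\frac{x_a}{\sigma_{ka}(N_k^{ka})^2}\right)\le\sum_{a\in\{i,j\}}v_a(v_a-w_a^{ka})<0,$$
$$\partial_{n_i}F\le v_i^2-\frac{x_i}{\sigma_{ki}(N_i^{ki})^2}\le v_i(v_i-w_i^{ki})\le0.$$

*Step 2: Location of the root.* Normalize so that $n_k=1\le n_i\le n_j$.

At $T=0$, the quantities in (3) satisfy $\psi(u_0)=1$, $u_0^2=n_i/(1+n_i)$ and $\sigma_{kj}^2-u_0^2=1/H$. Hence
$$F|_{T=0}-1=\frac{1/H}{(\sigma_{kj}+u_0)^2}\ge\frac{1/(2n_i)+1/n_j}{4+2/n_j}\ge\frac1{8n_i}.$$
A budget $T$ reduces each $\sigma_{ka}^2$ by a factor of at most $1+T$. So $F\ge F|_{T=0}/(1+T)\ge1$ for $T\le1/(8n_i)$.

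At $T=1$, put $\theta=n_a^{-1/2}\le1$ for $a\in\{i,j\}$. Splitting the budget equally gives
$$\sigma_{ka}^2\le\frac23+\frac{2\theta^2}{2+\theta^2}\le\frac{2+2\theta}3\le\frac{(3+\theta)^2}{12}.$$
The trial point $u=\sqrt3/2$ therefore has $(\sigma_{ka}-u)_+^2\le1/(12n_a)$. It follows that $F\le\frac34+\frac2{12}+\frac1{12}=1$.

By Step 1, the equation $F=1$ has a unique root $T\in[1/(8n_i),1]$. At that root, the trial point $u=\sigma_{ki}$ gives
$$1\le\sigma_{ki}^2\le\frac1{1+T}+\frac1{n_i},$$
so $T\le(1+T)/n_i\le2/n_i$. The smallest root over all pairs is $T_c(n)$, and the stated bounds follow. For equal counts $n_0$, direct minimization gives $F=4n_0/(3n_0+T)$, so $T_c=n_0$.

Step 1 shows that (C) fails for $T>T_c(n)$. It remains to verify (C) for $T\le T_c(n)$.

*Step 3: For arbitrary counts, increasing $n_k$ preserves $F\ge1$.*

With $X=n_ku=x_i+x_j$,
$$\partial_{n_k}F=\sum_{a\in\{i,j\}}\frac{x_a}{n_k^2\sigma_{ka}}\left[X\sigma_{ka}-\left(\frac{n_k}{N_k^{ka}}\right)^2\right].$$
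The bracket for $a=i$ is at least $F-1$, because $X\sigma_{ki}\ge x_i\sigma_{ki}+x_j\sigma_{kj}=F$. For $a=j$, use $n_ku\ge(N_i^{ij}+N_j^{ij})(\sigma_{kj}-u)$ and $N_i^{ij}+N_j^{ij}\ge N_j^{kj}$ to get
$$X\sigma_{kj}\ge\frac{1/N_k^{kj}+1/N_j^{kj}}{1/n_k+1/N_j^{kj}}\ge\frac{n_k}{N_k^{kj}}.$$
That bracket is therefore nonnegative. Thus $\partial_{n_k}F\ge c\,(F-1)$ for a continuous function $c$, and Grönwall's inequality proves the claim.

*Step 4: If $T\le n_i\le n_j\le n_k$, then $F\ge1$.*

Put $Y=n_j+2T$, so that $Y\le N_i^{ij}+N_j^{ij}$. Since $\sigma_{ki}\ge\sigma_{kj}$,
$$F\ge\frac{\sigma_{kj}^2}{1/n_k+1/Y}.$$
If $n_k\ge n_j+T$, the numerator is $1/n_k+1/(n_j+T)$ and we are done. Otherwise it is $4/(n_k+Y-T)$, and the ratio is at least one exactly when $(Y-n_k)^2\le T(n_k+Y)$. This holds because $0\le Y-n_k\le2T$ and $n_k+Y\ge4T$.

*Step 5: Conclusion.* Let $T\le T_c(n)$, and consider three arms with $n_a\le n_b\le n_c$.

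- Step 1 gives $F(n_{\min};n_b,n_c)\ge1$. By Step 3, $F(n_a;n_b,n_c)\ge1$.
- Step 1 then gives $F(n_a;n_a,n_c)\ge1$. By Step 3, $F(n_b;n_a,n_c)\ge1$.
- Step 4 gives $F(n_c;n_a,n_b)\ge1$.

This is (C). $\square$

## C Changing the pair design

From now on $T\le T_c(n)$. Thus (C) holds and $T\le n_{\min}$.

**Lemma C.1.** *Let $\mu$ have best arm $k$.*

*(a) If $k$ is not a finalist, then $\|\bar x-\mu\|_n^2\ge g(\mu)^2$.*

*(b) Give the three finalists blocks with weights $\sum_Pf_PN^P$, where $P$ ranges over their pairs and $f_P\ge0$. If $k$ is a finalist with a lowest mean, these blocks cost at least $(\sum_Pf_P)\,g(\mu)^2$.*

*Proof.* (a) Name the finalists $i,j,l$ so that $\sigma_{kl}\ge\sigma_{ki},\sigma_{kj}$. For every $u$,
$$\sum_{a\in\{i,j\}}m_a^{ij}(\sigma_{ka}-u)_+^2\le T(\sigma_{kl}-u)_+^2\le n_l(\sigma_{kl}-u)_+^2.$$
The canonical test at $n$ with $J=\{i,j,l\}$ therefore has value at least $F_k^{ij}\ge1$. Its statistic is nonpositive, so Lemma A.1 applies.

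(b) At $N^P$, use the test $w^P$ if $k\in P$, and the canonical test otherwise. Each has value at least one and a nonpositive statistic. Apply Lemma A.1, multiply by $f_P$ and sum. $\square$

The next lemma shows that the canonical test gives a fixed share of its weight to the better-sampled comparison arm. Here $1,2,3$ denote any three arms.

**Lemma C.2.** *Suppose $n_1\ge n_3$. The canonical test against arm $2$ at $N^{13}$ satisfies $x_1\ge x_3/9$. If also $n_2\ge n_1$, then $x_1\ge4x_3/21$.*

*Proof.* Use (3) with $(k,i,j)=(2,3,1)$ and $N=N^{13}$. We have $\sigma_{12}\le\sigma_{23}$ and $x_3>0$. Put $b=w_2^{23}$. By (2),
$$\psi(u_0)\le\psi(b)=\|w^{23}\|_{N^{13}}^2\le1,$$
so $x_3\le1/\sigma_{23}$. Condition (C) and $H\le A$ give
$$A(b-u_0)^2\le1-\psi(u_0)\le A(\sigma_{12}-u_0)_+^2.$$
Consequently $\sigma_{12}-b\le2(\sigma_{12}-u_0)_+$, and
$$\frac{x_1}{x_3}\ge\frac{H(\sigma_{12}^2-b^2)}2\cdot\frac{\sigma_{23}}{\sigma_{12}+b}.\tag{4}$$

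Let $S=n_2+n_3+T$ and $d=m_3^{23}$. Apply (2) to the allocation that gives the whole budget to arm $2$. Since $(w_3^{23})^2=N_2^{23}/(SN_3^{23})$,
$$\frac1{n_2+T}-b^2\ge\frac{n_3(w_3^{23})^2}{n_2+T}=\frac1S\cdot\frac{n_3}{n_3+d}\cdot\frac{N_2^{23}}{N_2^{23}+d}\ge\frac1S\cdot\frac{n_3}{n_3+2d}.$$
The last step uses $N_2^{23}\ge n_3+d$ when $d>0$.

Set $c=1/2$ if $n_2\le n_3$, in which case $d\le T/2$, and set $c=1/3$ otherwise. Then $n_3/(n_3+2d)\ge c$. Since $\sigma_{12}^2\ge\frac1{2n_1}+\frac1{n_2+T}$,
$$\sigma_{12}^2-b^2\ge c\left(\frac1{n_1}+\frac1S\right)\ge\frac cH.$$
For the second inequality, note that $N_1+A=n_1+S$, and that either $N_1=n_1$ or $n_1<N_1=N_3<A$.

If $n_2\le n_3$, then $b\le\sigma_{23}$ and (4) is at least $\frac14\cdot\frac12$. Otherwise $b\le\sigma_{23}/2$ and (4) is at least $\frac16\cdot\frac23$. This proves the first claim.

Now suppose $n_2\ge n_1$. Balance gives $x_1+x_3=n_2u\ge n_2(\sigma_{12}-x_1/N_1)$. Together with $x_3\le1/\sigma_{12}$, this yields
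$$\frac{x_1}{x_3}\ge\frac{N_1}{n_2+N_1}\left(n_2\sigma_{12}^2-1\right).$$
Let $\xi=(n_1+T)/n_2$, so that $\xi\le2$. We have $N_1\ge\max\{n_1,(n_1+2T)/2\}\ge\frac23(n_1+T)$. The first factor is therefore at least $2\xi/(3+2\xi)\ge2\xi/7$. The second factor is $1/\xi$ if $\xi\le1$, and $(3-\xi)/(1+\xi)$ if $1\le\xi\le2$. In the latter range $\xi(3-\xi)\ge2$. In both ranges the product is at least $4/21$. $\square$

We can now prove the central lemma. It says that arms $1$ and $2$ can still be separated at the optimal rate after any part of the budget has been spent on the pair $\{1,3\}$.

**Lemma C.3.** *Let $f>0$ and $t\ge0$. Give arms $1,2,3$ three groups of blocks:*

- *weights $(f+t)n$, with means $z$;*
- *weights $t\,m^{13}$, with the same means $z$;*
- *weights $f\,m^{12}$, with arbitrary means $y$.*

*Suppose that $t=0$ or $z_2\le\min(z_1,z_3)$. Then there is $h\in\{1,2\}$ such that the total cost is at least $(f+t)\,g(\mu)^2$ at every $\mu$ with best arm $h$.*

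*Proof.* Dividing the cost by $f+t$, we may assume $f+t=1$. Write $w=w^{12}$ and $v^1=w^{13}$. Let $v^2$ be the canonical test against arm $2$ at $N^{13}$, with totals $x_1,x_3$. Thus $v^h$ is a test against $h$ at $N^{13}$, of value at least one. Define
$$\alpha=\|w\|_{m^{12}}^2,\qquad\beta_h=\|v^h\|^2_{m^{13}},\qquad G_h=\|w-v^h\|_n^2.$$

*Reweighted tests.* For $\rho_h>0$, put $D_h=f+\rho_ht$ and $\phi=f/D_h$. Give the three groups the coefficients
$$\phi w+(1-\phi)v^h,\qquad\frac{\rho_h}{D_h}v^h,\qquad\frac1{D_h}w,$$
respectively. The total on arm $a$ is $\phi N_a^{12}w_a+(1-\phi)N_a^{13}v_a^h$, so this is a test against $h$. Using $1/D_h=\phi+(1-\phi)/\rho_h$, its quadratic term equals
$$\phi\|w\|_{N^{12}}^2+(1-\phi)\|v^h\|_{N^{13}}^2-\phi(1-\phi)\left[G_h+\alpha+\beta_h-\frac\alpha{\rho_h}-\rho_h\beta_h\right].$$
Its value is therefore at least one provided that
$$\frac\alpha{\rho_h}+\rho_h\beta_h\le\alpha+\beta_h+G_h.\tag{5}$$

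Let $\ell_h$ be its statistic. The contributions of $w$ to $D_1\ell_1$ and $D_2\ell_2$ are opposite, so
$$D_1\ell_1+D_2\ell_2=t\left[\frac{\rho_1}{\sigma_{13}}(z_1-z_3)+\rho_2x_1(z_2-z_1)+\rho_2x_3(z_2-z_3)\right].$$
By the assumption on $t$ and $z$, the right side is at most $t(z_1-z_2)(\rho_1/\sigma_{13}-\rho_2x_1)$. Hence at least one of the two statistics is nonpositive if
$$\rho_1/\rho_2\le\sigma_{13}x_1.\tag{6}$$
By Lemma A.1, it suffices to satisfy (6), and (5) for both $h$.

*Choice of the multipliers.* Let $p=1$ if $n_1\le n_3$, and $p=3$ otherwise. Then $m_p^{13}>0$ and $v_p^2=\max(v_1^2,v_3^2)>0$, where the superscript is the index $h=2$. Thus $\beta_1=T(w_p^{13})^2$ and $0<\beta_2\le T(v_p^2)^2$, which gives
$$\sqrt{\beta_2/\beta_1}\le\sigma_{13}x_p.$$
Take $\rho_1=\kappa_1\sqrt{\alpha/\beta_1}$ and $\rho_2=\kappa_2^{-1}\sqrt{\alpha/\beta_2}$. Conditions (5) and (6) then follow from
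$$(\kappa_h+\kappa_h^{-1})\sqrt{\alpha\beta_h}\le\alpha+\beta_h+G_h\quad(h=1,2),\qquad\kappa_1\kappa_2x_p\le x_1.\tag{7}$$

If $n_1\le n_3$, take $\kappa_1=\kappa_2=1$.

Otherwise $p=3$. The coordinate of arm $3$ alone gives $G_h\ge\beta_h$, since $w_3=0$ and $n_3\ge T$. As $\alpha+2\beta_h\ge2\sqrt2\sqrt{\alpha\beta_h}$, the first condition in (7) permits $\kappa_h=\sqrt2-1$. There are two cases.

- If $n_2\ge n_1$, use this value for both $h$. Lemma C.2 gives the second condition, because $(\sqrt2-1)^2<4/21$.
- If $n_2<n_1$, then $\alpha=T(w_2)^2\le n_2(w_2)^2$, so $G_1\ge\alpha+\beta_1$. We may therefore take $\kappa_1=2-\sqrt3$, for which $\kappa_1+\kappa_1^{-1}=4$. Lemma C.2 gives the second condition, because $(2-\sqrt3)(\sqrt2-1)<0.111<1/9$. $\square$

## D Error probability of the algorithm

We prove Theorem 3.1. The first three steps hold for every realization of the data.

*Step 1: Bookkeeping.* At any time, let $s=1-(\text{number of erased rounds})/L$. By induction, the weights of the finalists' records are
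$$W=sn+\frac1L\sum_{q\text{ live}}m^{P_q}.\tag{8}$$
The live rounds form a final segment of the played rounds and have at most two labels. An erasure occurs only between runs, and it keeps the run just ended. In particular $s>0$.

We claim that the erased blocks $(B_a,b_a)$ and the current records together cost no more than the original blocks observed so far, at every $\mu$. Merging preserves this property.

At an erasure, each removed block has either the arm's current mean or its mean at the start of the run just ended. In the first case, split the block off the current record. In the second case, split it off the record at the start of that run, and then merge the run's blocks into the remainder. That record has enough weight by (8), since its live rounds are exactly $R$ and $s\ge|R|/L$. Splitting a block into parts with the same mean leaves the cost unchanged, so the claim follows by induction over runs.

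*Step 2: Near ties.* Put $s_0=L^{-1/4}$. Let $\eta$ be the largest change of a recorded mean in Step 3 of the algorithm, over the rounds played with $s\ge s_0$.

Such a change merges a record $(W_a,z_a)$ with $W_a\ge s_0n_{\min}$ and a block $(\omega,y)$ with $\omega\le T/L$. By Step 1, for every $\mu$,
$$\frac{W_a\omega}{W_a+\omega}(y-z_a)^2\le W_a(z_a-\mu_a)^2+\omega(y-\mu_a)^2\le Q(\mu).$$
The mean moves by $\omega|y-z_a|/(W_a+\omega)\le\sqrt{\omega Q(\mu)}/W_a$. Since $T\le n_{\min}$,
$$\eta\le L^{-1/4}\sqrt{Q(\mu)/n_{\min}}.\tag{9}$$

An erasure in round $r$ leaves the means of $k_r$ and $k_{r-1}$ unchanged and can only raise the third mean. So at the start of each round, its label has a lowest mean. That mean does not move during the round. If the round is played with $s\ge s_0$, the mean is therefore within $\eta$ of the lowest one, both at the end of the round and at the start of the next.

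Consider an erasure in round $r$, with $s\ge s_0$ just before it. Write $i=k_r$ and $k=k_{r-1}$, and let $j$ be the third finalist. The round preceding the run of $k$ had label $j$. Let $z_j^0$ be the mean of $j$ at the start of that run. Since $z_k$ was constant during the run,
$$z_i\le z_k\le z_i+\eta,\qquad z_k\le z_j^0\le z_k+\eta,\qquad z_i\le z_j.$$
The three erased means $z_i$, $z_k$ and $\min(z_j,z_j^0)$ thus lie in an interval of length $2\eta$.

Lower these three means to their minimum. By Lemma C.1(b), the modified blocks cost at least $(|R|/L)\,g(\mu)^2$ whenever $i^*(\mu)$ is a finalist.

*Step 3: At most one finalist has $Z_a<\gamma_L$.* For at least two finalists, we exhibit blocks with the following properties at every $\mu$ for which that finalist is best:

- they cost at most $Q(\mu)$;
- after each mean is moved by at most $2\eta$, they cost at least $(1-s_0)g(\mu)^2$.

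Suppose first that some erasure takes $s$ below $s_0$. Then the blocks erased up to and including the first such erasure serve for all three finalists.

Otherwise $s\ge s_0$ throughout. Let $s$ now denote its final value. The modified erased blocks contribute at least $(1-s)g(\mu)^2$ for every finalist. Name the finalists so that the last run has label $3$, and the previous run, if there is one, has label $2$. All live rounds then use the pair $\{1,2\}$ or $\{1,3\}$. Let their numbers be $Lf$ and $Lt$, so that $f+t=s$.

For arm $3$, use the final records. By (8), their weights are $fN^{12}+tN^{13}$. Lowering $z_3$ by at most $\eta$ makes it a lowest mean. Lemma C.1(b) then supplies the remaining $s\,g(\mu)^2$.

For arms $1$ and $2$, use the records at the start of the last run, together with that run's blocks. If the run has $Le$ rounds, those records have weights
$$sn+t\,m^{13}+(f-e)m^{12}.$$
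If $t>0$, lower $z_2$ by at most $\eta$ to make it a lowest mean. Split off the weights $(f-e)m^{12}$ and merge them with the last run's blocks. This does not increase the cost, and it produces the configuration of Lemma C.3. That lemma supplies the remaining $s\,g(\mu)^2$ for one of the arms $1$ and $2$. Which one depends only on the data.

Each collection used above has total weight at most $3n_{\max}+T\le4n_{\max}$. The triangle inequality gives
$$\sqrt{Q(\mu)}\ge\sqrt{1-s_0}\;g(\mu)-4\eta\sqrt{n_{\max}}.$$
By (9), this implies $Q(\mu)\ge\gamma_Lg(\mu)^2$, as required.

*Step 4: The probability bound.* By Step 3, every finalist that is not recommended has $Z_a\ge\gamma_L$. By Lemma C.1(a), every other arm has $Z_a\ge1$. An error on the instance $\mu$ therefore implies $Q(\mu)\ge\gamma_Lg(\mu)^2$.

There are at most $K+2L$ original blocks. The arm and size of each are determined before its samples are drawn, so the standardized sample means are independent standard normal variables under $\mu$. A block of weight $\omega$ contains at least $M'\omega$ samples. Hence $M'Q(\mu)$ is stochastically dominated by $\chi^2_{K+2L}$, which proves (1).

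For $0<\theta<1$, the right side of (1) is at most
$$(1-\theta)^{-(K+2L)/2}\exp\left(-\frac{\theta\gamma_LM'g(\mu)^2}2\right).$$
With $L=\lceil\sqrt M\rceil$, we have $L/M\to0$, $M'/M\to1$ and $\gamma_L\to1$. Thus $E(\mu)\ge\theta g(\mu)^2/2$ on every instance, and the algorithm is consistent. Letting $\theta\uparrow1$ and applying Theorem 2.1 gives $E(\mu)=\Gamma(\mu)$. $\square$
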